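# The cosine law of gradient descent: an exact description of tangential trajectories on separable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, the direction of gradient descent converges to the max-margin direction, but at no rate that is uniform over datasets with a given margin $\gamma$. We determine exactly what the direction can do on the way. For the exponential loss, the cosines between the directions at any increasing sequence of iterations multiply to at least $\gamma$. Conversely, every sequence of unit vectors obeying this law is traced, to arbitrary accuracy, on some dataset with margin $\gamma$. Hence the direction turns by an angle $\varepsilon$ at most $2\log(1/\gamma)/\varepsilon^2$ times, whatever the sample size, dimension and training time. The worst-case total rotation in $t$ iterations is $(1+o(1))\sqrt{\log(1/\gamma)\log\log t}$, and the iterates follow the regularization path at all but boundedly many scales. The logistic loss behaves differently: for every constant stepsize, its worst-case number of constant-angle turns is $\widetilde\Theta(1/\gamma)$. The cosine law follows from a monotonicity property of gradient descent on arbitrary smooth convex functions.

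## 1 Introduction

We study a linear classifier trained on signed examples $z_i=y_ix_i$ by

$$
w_{t+1}=w_t-\eta\nabla L(w_t),\qquad L(w)=\frac1n\sum_{i=1}^n\ell(\langle w,z_i\rangle),\qquad w_0=0 .
$$

For separable data and an exponentially tailed loss, the direction $u_t=w_t/\|w_t\|$ converges to the max-margin direction $u_*$ [2]. This convergence is logarithmically slow, and its constants depend on the dataset. Bao [1] observed that the direction nevertheless settles much earlier than the norm, and proved a non-asymptotic *weak alignment* guarantee for $\langle u_t,u_*\rangle$.

That guarantee concerns one coordinate of a curve on the sphere. We ask about the whole curve. Which routes can the direction take, how often can it change course, and how far can it travel?

For the exponential loss, one inequality describes all possible routes. For all iterations $1\le t_1<\dots<t_m$,

$$
\langle u_{t_1},u_{t_2}\rangle\,\langle u_{t_2},u_{t_3}\rangle\cdots\langle u_{t_m},u_*\rangle\ \ge\ \gamma .\tag{1}
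$$

We call (1) the *cosine law*. For $m=1$ it is the perceptron-type bound $\langle u_t,u_*\rangle\ge\gamma$ [3]. The law says that this same constant pays for all changes of direction together. Theorem 5 proves (1) and shows that the directions obey no other constraint.

We then find the worst-case length of the curve, including the leading constant (Theorem 7), and identify the classifier that the iterates approximate before they reach $u_*$ (Theorem 10). We also show that the logistic loss can turn exponentially more often than the exponential loss (Theorem 8), although both have the same limit.

### 1.1 Setup

The points $z_1,\dots,z_n\in\mathbb R^d$ satisfy $\|z_i\|\le1$, and repetitions are allowed. Their mean is $\bar z$. We assume

$$
\gamma:=\max_{\|u\|=1}\min_i\langle u,z_i\rangle>0
$$

and write $u_*$ for the maximizer. Unless stated otherwise, $\ell(m)=e^{-m}$ and $0<\eta\le1$. The logistic loss is $\ell(m)=\log(1+e^{-m})$.

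For either loss, put

$$
G(w)=-\frac1n\sum_i\ell'(\langle w,z_i\rangle),\quad v_t=-\frac{\nabla L(w_t)}{G(w_t)},\quad h_t=\eta G(w_t),\quad s_t=\sum_{j<t}h_j .
$$

Then $w_{t+1}=w_t+h_tv_t$, and $v_t$ is a convex combination of the data. Let $w(s)$ be the polygon with $w(s_t)=w_t$ and velocity $v(s)=v_t$ on $[s_t,s_{t+1})$. Its direction is $u(s)=w(s)/\|w(s)\|$, and its *average velocity* is $a(s)=w(s)/s$. Both $v$ and $a$ lie in the convex hull of the data, so

$$
\gamma\le\langle v,u_*\rangle\le\|v\|\le1,\qquad \gamma\le\langle a,u_*\rangle\le\|a\|\le1 .\tag{2}
$$

Since $G(w_t)\ge e^{-s_t}/2$, we have $e^{s_{t+1}}\ge e^{s_t}+\eta/2$. Therefore

$$
s_t\ge\log(1+\eta t/2).\tag{3}
$$

We measure the motion of the direction in two ways.

- The *number of $\varepsilon$-turns*, $N_\varepsilon$, is the supremum of those $k$ for which there are $1\le t_0<\dots<t_k$ with $\angle(u_{t_{j-1}},u_{t_j})\ge\varepsilon$ for all $j$.
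- The *total rotation* is $\Lambda_t=\sum_{j=1}^{t-1}\angle(u_j,u_{j+1})$.

With $\omega(s)=s\|u'(s)\|=\|(I-uu^\top)v\|/\|a\|$, we have $\Lambda_t=\int_0^{s_t}\omega\,ds/s$.

### 1.2 Related work

Soudry et al. [2] identified the limit direction. Ji and Telgarsky [4] proved finite-time margin bounds that become informative once $\gamma^2s_t$ exceeds $\log n$. We use their normalized clock, the monotonicity of $\|v_t\|$, and their convex transform of the logistic risk. For homogeneous networks that already fit the data, Lyu and Li [5] bound the integrated squared tangential speed by the growth of a smoothed margin. In the same regime, Ji and Telgarsky [6] prove that the direction of gradient flow sweeps a curve of finite length, without an explicit bound. Our bounds start at the first iteration and are uniform over datasets.

Convex gradient trajectories are self-contracted, which yields dimension-dependent bounds on their Euclidean length [7, 8]. Lemma 2 strengthens self-contractedness. Its analogue for resolvents follows from a classical lemma of Crandall and Pazy [9], but we are not aware of it for gradient flow or gradient descent. Counting fluctuations when no uniform rate exists is a familiar idea in ergodic theory [10].

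Gradient descent and the regularization path have the same limit direction [11]. Wu et al. [12] bound their relative distance by $1/\sqrt2$ at all times. Theorem 10 refines this type of comparison into a summable error.

For large stepsizes we use the shifted comparator of Wu et al. [13]. Recent work [14–16] studies the duration of the oscillatory phase, whereas we count turns over the entire run.

### 1.3 Review of weak alignment

For gradient flow with $\langle u,u_*\rangle\ge0$, the geometric lemma of [1] rests on the estimate

$$
\frac{d}{ds}\langle u,u_*\rangle\ge\frac{\gamma-\langle\bar z,u\rangle\langle u,u_*\rangle}{\|w\|}.
$$

Alignment therefore improves whenever $\langle\bar z,u\rangle\langle u,u_*\rangle<\gamma$. This gives thresholds between $\gamma$ and $\sqrt\gamma$. Since $u_1$ is parallel to $\bar z$, the product appearing here corresponds to the two-factor case of the cosine law.

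The lower bound in [1] integrates the tangential speed limit $L/\|w\|$, which permits a rotation of order $\gamma^{-2}\log\log t$. Both arguments examine one time at once. We instead compare the trajectory with its own future.

## 2 Structural properties of the average velocity

For the exponential loss, $G=L$ and $v_t=-\nabla F(w_t)$, where $F=\log L$. The Hessian of $F$ is a covariance matrix of the data, so $F$ is convex and $1$-smooth.

**Lemma 1 (Forward inequality).** *The steps $h_t\le1$ and the speed $\|v(s)\|$ are nonincreasing. For $0\le s\le s'$,*

$$
\langle v(s),w(s')-w(s)\rangle\ge\int_s^{s'}\|v(\tau)\|^2d\tau .\tag{4}
$$

*Moreover, $\int_0^s\|v\|^2\le\frac12-F(w(s))$ and $s_t\le\gamma^{-2}(1+\log(1+t))$.*

For gradient flow, (4) is just convexity, because its right side equals $F(w(s))-F(w(s'))$. Section 4 proves that the gradient descent polygon satisfies (4) with no discretization error.

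**Lemma 2 (Average velocity).** *For $0<s\le s'$, we have $\langle a(s),a(s')\rangle\ge\|a(s')\|^2$. Equivalently,*

$$
\langle u(s),u(s')\rangle\ge\|a(s')\|/\|a(s)\| .\tag{5}
$$

*Proof.* Fix $s'>s$ and let $D(\tau)=\|w(s')-w(\tau)\|^2$. By (4) and Cauchy–Schwarz, for almost every $\tau<s'$,

$$
-D'(\tau)\ge2\int_\tau^{s'}\|v\|^2\ge\frac{2D(\tau)}{s'-\tau}.\tag{6}
$$

Thus $D(\tau)/(s'-\tau)^2$ is nonincreasing. Comparing $\tau=s$ with $\tau=0$ gives $\|w(s')-w(s)\|\le(s'-s)\|a(s')\|$. Hence

$$
s\langle a(s),a(s')\rangle=s'\|a(s')\|^2-\langle w(s')-w(s),a(s')\rangle\ge s\|a(s')\|^2 .\qquad\square
$$

Every change of direction thus forces the average speed to drop. To get the sharp constant for the total rotation, we need a slightly different potential.

**Lemma 3 (Tangential energy).** *For every $S>0$,*

$$
\int_0^\infty\omega^2\frac{ds}s\le\log\frac1\gamma,\qquad \int_S^\infty\omega^2\frac{ds}s\le2\log\frac{\|a(S)\|}\gamma .
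$$

*Proof.* Let $M(s)=2s^{-2}\int_0^s\tau\|v(\tau)\|^2d\tau$. Integrating the first inequality in (6), and using that the speed is nonincreasing, gives

$$
\|a\|^2\ge M\ge\|v\|^2\ge\gamma^2 .
$$

In particular $\omega\le1$. Put $x=\|a\|^2-M\ge0$ and $Q=\|a\|^2+x$. From $sa'=v-a$ and $sM'=2\|v\|^2-2M$ we obtain $sQ'=-2\|v-a\|^2-2x$. Therefore

$$
-\frac s2(\log Q)'=\frac{\|v-a\|^2+x}{\|a\|^2+x}\ge\frac{\omega^2\|a\|^2+x}{\|a\|^2+x}\ge\omega^2 .
$$

Since $Q\ge\gamma^2$, the integral from $S$ is at most $\frac12\log(Q(S)/\gamma^2)$. The claims follow from $Q(0^+)=\|\bar z\|^2\le1$ and $Q\le2\|a\|^2-\gamma^2\le\|a\|^4/\gamma^2$. $\square$

## 3 Main result

We first prove a converse to Lemma 2. Any finite sequence of velocities satisfying its inequality can be realized by a dataset, with arbitrary switching times.

**Lemma 4 (Realization).** *Let $b_1,\dots,b_k$ be nonzero vectors in the unit ball with $\langle b_i,b_j\rangle\ge\|b_j\|^2$ for $i\le j$. Let $0=S_0<\dots<S_{k-1}<S_k=\infty$, and let $y$ be the polygon from $0$ with velocity $b_j$ on $[S_{j-1},S_j)$. There is a dataset of at most $2ke^{S_{k-1}}$ points with $\gamma u_*=b_k$ such that, for either loss and any $\eta\le1$,*

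$$
\|w(s)-y(s)\|^2\le8ks\qquad(s\ge0).
$$

*Proof.* The norms $\|b_j\|$ are nonincreasing, and all inner products $\langle b_i,b_j\rangle$ are positive. Define

$$
c_i=\int_0^{S_{i-1}}\big(\langle b_i,y'\rangle-\|y'\|^2\big)\in[-S_{k-1},0],\qquad f_i(x)=c_i-\langle b_i,x\rangle,\qquad f=\max_if_i .
$$

The function $f_i(y(s))+\int_0^s\|y'\|^2$ vanishes on segment $i$. Its derivative on segment $j$ is $\|b_j\|^2-\langle b_i,b_j\rangle$, which is nonnegative for $j<i$ and nonpositive for $j>i$. So the function is never positive, and $f(y(s))=f_j(y(s))$ on segment $j$.

Take $\lceil e^{c_i+S_{k-1}}\rceil$ copies of $b_i$. The direction of $b_k$ has margin $\|b_k\|$, and no direction does better on the point $b_k$. Thus $\gamma u_*=b_k$.

Write $v_t=\sum_i\alpha_ib_i$, where $\alpha_i$ is the total weight of the copies of $b_i$. Each iterate is a nonnegative combination of the $b_j$, so all margins are nonnegative. For $m\ge0$, both losses satisfy $e^{-m}/2\le-\ell'(m)\le e^{-m}$. Rounding the multiplicities costs another factor of at most two. Hence $\alpha_i\le4e^{f_i(w_t)-f(w_t)}$, and

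$$
\sum_i\alpha_i(f-f_i)(w_t)\le4k\max_{x\ge0}xe^{-x}\le2k .
$$

Each $f-f_i$ is $2$-Lipschitz and $h_t\le1$. The same sum evaluated at $w(s)$ is therefore at most $2k+2\le4k$ for $s\in[s_t,s_{t+1})$. On segment $j$ it follows that

$$
\langle v,w-y\rangle=\sum_i\alpha_i\big(f_i(y)-f_i(w)\big)\le f(y)-f(w)+4k,
$$

$$
\langle y',y-w\rangle=f_j(w)-f_j(y)\le f(w)-f(y).
$$

Adding these gives $\frac{d}{ds}\|w-y\|^2\le8k$. $\square$

Fix $d$, $\gamma$ and $\eta$. Call a sequence of unit vectors $(q_1,\dots,q_k)$ in $\mathbb R^d$ *attainable* if it is a limit of sequences $(u_{t_1},\dots,u_{t_{k-1}},u_*)$, with $1\le t_1<\dots<t_{k-1}$, produced on datasets in $\mathbb R^d$ with margin $\gamma$.

> **Theorem 5 (Cosine law).** *A sequence of unit vectors $(q_1,\dots,q_k)$ is attainable if and only if*
> $$\prod_{l=1}^{m-1}\langle q_{i_l},q_{i_{l+1}}\rangle\ge\gamma\quad\text{for all } i_1<\dots<i_m .\tag{7}$$
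> *In particular, (1) holds on every dataset with margin $\gamma$.*

For example, leaving $u_*$ for a direction $q$ and returning, $m$ times over, is attainable exactly when $\langle q,u_*\rangle\ge\gamma^{1/(2m)}$. The value $\sqrt\gamma$ in [1] is the case $m=1$.

**Corollary 6 (Number of turns).** *Along any increasing sequence of iterations, $\sum_j\angle(u_{t_j},u_{t_{j+1}})^2\le2\log(1/\gamma)$. For $0<\varepsilon<\pi/2$,*

$$
N_\varepsilon\le\frac{\log(1/\gamma)}{\log(1/\cos\varepsilon)}\le\frac{2\log(1/\gamma)}{\varepsilon^2}.
$$

*For every integer $k$ strictly below the middle expression, some planar dataset with margin $\gamma$ has $N_\varepsilon\ge k$.*

*Proof.* By (7) all angles are acute, and $\cos\theta\le e^{-\theta^2/2}$ for acute $\theta$. This gives the upper bounds. For the last claim, choose $\varepsilon'\in(\varepsilon,\pi/2)$ with $\cos^k\varepsilon'\ge\gamma$. Alternate $k$ times between two unit vectors at angle $\varepsilon'$, and repeat the last vector as $u_*$. This sequence satisfies (7). $\square$

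> **Theorem 7 (Total rotation).** *With $N=\min\{t,n\}$, every dataset satisfies*
> $$\Lambda_t\le6+\sqrt{\log\frac1\gamma\cdot\log\frac{1+\log(1+N)}{\gamma^2}} .$$
> *Conversely, fix $\gamma\in(0,1)$ and $\eta\le1$. As $N\to\infty$, there are datasets with margin $\gamma$ and at most $N$ points for which*
> $$\Lambda_N\ge(1-o(1))\sqrt{\log(1/\gamma)\log\log N}.$$

### 3.1 Proof of Theorem 5 and of the upper bound in Theorem 7

*Necessity of (7).* By (2), $\langle u(s),u_*\rangle\ge\gamma/\|a(s)\|$. Thus (5) extends to $s'=\infty$ if we set $a(\infty)=\gamma u_*$. Along any subsequence, the right sides of (5) telescope to a ratio of two norms in $[\gamma,1]$. This proves (7), which is preserved under limits.

*Sufficiency of (7).* For $j<k$, let $\rho_j$ be the smallest product in (7) among subsequences ending at $j$, where an empty product equals $1$. Put $\rho_k=\gamma$. Then $\gamma\le\rho_j\le1$, and extending a minimizing subsequence shows that

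$$
\rho_j\le\rho_i\langle q_i,q_j\rangle\qquad(i<j).
$$

So the vectors $b_j=\rho_jq_j$ satisfy the hypothesis of Lemma 4. Apply it with $S_j=R^j$ for $1\le j<k$. The dataset has margin $\gamma$ and $u_*=q_k$. By (3) and $h_t\le1$, there are iterations $t_j$ with $|s_{t_j}-S_j|\le1$. As $R\to\infty$, both $y(S_j)/S_j$ and $w_{t_j}/S_j$ tend to $b_j$. Hence $u_{t_j}\to q_j$. $\square$

*Upper bound on the rotation.* Put $S=\gamma^{-2}(1+\log(1+N))$. We split $\int\omega\,ds/s$ into three ranges.

First let $s\le1$. By (6), $\|w(s)-w(\tau)\|\le\|w(s)\|$ for $\tau\le s$, so the path up to $s$ has diameter at most $2s\|a(s)\|$. Smoothness gives $\|v(s)-a(s)\|\le2s\|a(s)\|$. Thus $\omega\le2s$, and this range contributes at most $2$.

On $[1,S]$, Lemma 3 and Cauchy–Schwarz give at most $\sqrt{\log(1/\gamma)\log S}$.

If $t\le n$, then $s_t\le S$ by Lemma 1 and we are done. Otherwise $N=n$. Since $-F(w)\le\log n+\gamma\|w\|$, Lemma 1 yields

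$$
s\|a\|^2\le\int_0^s\|v\|^2\le\tfrac12+\log n+\gamma s\|a\| .
$$

Hence $\|a(s)\|/\gamma\le1+S/s$. By the second bound in Lemma 3, the interval $[Se^j,Se^{j+1}]$ contributes at most $\sqrt{2e^{-j}}$. These terms sum to less than $4$. $\square$

### 3.2 Lower bound

To make Cauchy–Schwarz nearly tight, we spread the tangential energy evenly in $\log s$. Fix $\Delta>0$ and let $k$ be large. Constants in $O(\cdot)$ may depend on $\gamma$ and $\Delta$.

Put $\rho_j=\gamma^{(j-1)/k}$ and $\kappa=1-\gamma^{2/k}$. Choose orthogonal vectors $g_1,\dots,g_{k+1}$ with $\|g_j\|^2=\kappa\rho_j^2$ for $j\le k$ and $\|g_{k+1}\|=\gamma$. The vectors $b_j=\sum_{i\ge j}g_i$ satisfy $\langle b_i,b_j\rangle=\|b_j\|^2=\rho_j^2$ for $i\le j$.

Apply Lemma 4 to these $k+1$ vectors, with $S_j=k^3e^{j\Delta}$ for $1\le j\le k$. Then $a(S_j)=A_j+O(1/k)$, where

$$
A_j=\frac{y(S_j)}{S_j}=b_j+\sum_{i<j}e^{-(j-i)\Delta}g_i .
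$$

For $j<k$, both $A_j$ and $A_{j+1}$ have norm $\rho_j+O(1/k)$. Their difference is $(1-e^{-\Delta})\sum_{i\le j}e^{-(j-i)\Delta}g_i$, so

$$
\|A_j-A_{j+1}\|^2\ge\kappa\rho_j^2\tanh(\Delta/2)\,(1-e^{-2j\Delta}).
$$

An angle is at least its chord. Consequently,

$$
\sum_{j=1}^{k-1}\angle\big(u(S_j),u(S_{j+1})\big)\ge\sqrt{2k\log(1/\gamma)\tanh(\Delta/2)}-O(1).
$$

Given $N$, take the largest $k$ with $\max\{2(k+1),2/\eta\}\,e^{S_k}\le N$. The dataset has at most $N$ points, and $s_N\ge S_k$ by (3). Also $k\Delta\sim\log\log N$. Thus

$$
\Lambda_N\ge(1-o(1))\sqrt{\frac{\tanh(\Delta/2)}{\Delta/2}\,\log(1/\gamma)\log\log N}.
$$

Since $\Delta$ can be arbitrarily small, Theorem 7 follows. $\square$

### 3.3 Case of logistic loss

For the logistic loss, $\log L$ need not be convex. A rare misclassified point can move the parameter a long way while barely changing $\log L$. This changes the answer.

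> **Theorem 8.** *Consider the logistic loss.*
>
> *(a) If $\eta\le1$, then (1) and the upper bounds in Corollary 6 hold with $\gamma/n$ in place of $\gamma$. The sufficiency of (7) and the lower bound in Theorem 7 hold unchanged.*
>
> *(b) There is an absolute constant $C$ such that, for every $\eta>0$, every dataset and every $\varepsilon\in(0,1]$,*
> $$N_\varepsilon\le\frac{C}{\gamma\varepsilon^3}\log^2\frac2{\gamma\varepsilon}.$$
>
> *(c) For every $\eta>0$ and integer $k\ge1$, some dataset with margin at least $1/(250k)$ has $N_{1/10}\ge k$.*

As $\gamma\to0$, the worst case of $N_{1/10}$ is therefore $\widetilde\Theta(1/\gamma)$ for the logistic loss and $\Theta(\log(1/\gamma))$ for the exponential loss. In particular, $\gamma/n$ in (a) cannot be replaced by any fixed power of $\gamma$. Part (a) is proved in Section 4, and parts (b) and (c) in Appendices A and B.

## 4 Discrete-time analysis

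It remains to show that discretization preserves (4). This holds for every smooth convex function and every sequence of sufficiently short steps.

**Lemma 9.** *Let $F$ be convex and $\beta$-smooth. Let $w_{j+1}=w_j+h_jv_j$, with $v_j=-\nabla F(w_j)$ and $0<h_j\le1/\beta$, and write $F_j=F(w_j)$. Then $\|v_j\|$ is nonincreasing, the interpolating polygon satisfies (4), and*

$$
F_j-F_{j+1}\ge\frac{h_j}2\big(\|v_j\|^2+\|v_{j+1}\|^2\big),\qquad \sum_{j<l}h_j\|v_j\|^2\le F_0-F_l+\frac{\|v_0\|^2}{2\beta}.\tag{8}
$$

*Proof.* We use the standard inequality [17, Theorem 2.1.5]

$$
D_{i,j}:=F_i-F_j+\langle v_j,w_i-w_j\rangle\ge\frac1{2\beta}\|v_i-v_j\|^2 .
$$

Applied to $D_{j,j+1}$, together with $1/\beta\ge h_j$, it gives the first part of (8). In turn,

$$
0\le D_{j+1,j}=h_j\|v_j\|^2-(F_j-F_{j+1})\le\frac{h_j}2\big(\|v_j\|^2-\|v_{j+1}\|^2\big).
$$

So the speed is nonincreasing, and

$$
\sum_{j=k}^{l-1}D_{j+1,j}\le\frac{\|v_k\|^2-\|v_l\|^2}{2\beta}.
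$$

The case $k=0$ gives the second part of (8).

Now fix $k$ and put $\Phi_l=\sum_{j=k}^{l-1}h_j\langle v_k-v_j,v_j\rangle$. The function values telescope, giving

$$
\Phi_l=D_{l,k}-\sum_{j=k}^{l-1}D_{j+1,j}\ge\frac{\|v_k-v_l\|^2-\|v_k\|^2+\|v_l\|^2}{2\beta}=-\frac{\langle v_k-v_l,v_l\rangle}\beta .
$$

Therefore

$$
\Phi_{l+1}=\Phi_l+h_l\langle v_k-v_l,v_l\rangle\ge(1-\beta h_l)\Phi_l .
$$

Since $\Phi_k=0$, every $\Phi_l$ is nonnegative. For $s\in[s_k,s_{k+1})$, the difference between the two sides of (4) is $\int_{s_k}^{s'}\langle v_k-v,v\rangle$. This interpolates the numbers $\Phi_l$ linearly, so it is nonnegative. $\square$

**Proof of Lemma 1.** We have $h_0=\eta\le1$. By induction, (8) shows that $L(w_t)$ decreases, so $h_t\le1$ is nonincreasing. Lemma 9 now gives the monotone speed and (4). It also gives the energy bound, if we shorten the last step to end at $s$.

Finally, (2) and (8) give $F_t-F_{t+1}\ge\gamma^2\eta L(w_t)$. Hence $1/L(w_{t+1})\ge1/L(w_t)+\eta\gamma^2$. Summing $h_t\le\eta/(1+\eta\gamma^2t)$ bounds $s_t$. $\square$

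**Proof of Theorem 8(a).** Following [4], take

$$
F(w)=\log\big(e^{nL(w)}-1\big)=\log\sum_{\emptyset\ne I\subseteq[n]}\exp\Big(-\Big\langle w,\sum_{i\in I}z_i\Big\rangle\Big),
$$

which is convex. Let $\sigma_i=1/(1+e^{\langle w,z_i\rangle})$ and $H=1-e^{-nL}=1-\prod_i(1-\sigma_i)$. Then $\max_i\sigma_i\le H\le\sum_i\sigma_i$, and

$$
-\nabla F=H^{-1}\sum_i\sigma_iz_i,\qquad \nabla^2F\preceq H^{-1}n\nabla^2L\preceq nI .
$$

The iteration is gradient descent on $F$ with steps $\eta H/n\le1/n$. Lemma 9 therefore applies, and so does Lemma 2, whose proof uses only (4). In this clock the velocities have norm at most $n$ and inner product at least $\gamma$ with $u_*$. Telescoping (5) gives $\gamma/n$. The two converse statements use only Lemma 4 and (3), which cover both losses. $\square$

**Regularization path.** The same drop in average speed controls which classifier the iterates approximate. Let

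$$
J_t=\arg\min_x\Big\{\log L(x)+\frac{\|x\|^2}{2s_t}\Big\}.
$$

This point lies on the usual $\ell_2$-regularization path, since it minimizes $L(x)+\frac\mu2\|x\|^2$ for $\mu=L(J_t)/s_t$.

> **Theorem 10.** *For the exponential loss, let $\varepsilon_t=\|w_t-J_t\|/\|w_t\|$. Then*
> $$\varepsilon_t^2\le\frac12\Big(1-\frac{s_t^2\|v_t\|^2}{\|w_t\|^2}\Big)\quad(t\ge1),\qquad \sum_{t\ge1}\varepsilon_t^2\log\frac{s_{t+1}}{s_t}\le2\log\frac1\gamma .$$

The first bound can be evaluated during training. The second says that iterations with relative error above $\varepsilon$ occupy at most $2\log(1/\gamma)/\varepsilon^2$ units of $\log s$.

*Proof.* Write $y=J_t$, so that $\nabla F(y)=-y/s_t$. Convexity at $w_j$ and at $y$ gives

$$
\langle v_j,y-w_j\rangle\ge F_j-F_t-\langle y,w_t-y\rangle/s_t .
$$

For $j<t$, (8) and the monotone speed give

$$
2(F_j-F_t)\ge h_j\|v_j\|^2+\big(h_j+2(s_t-s_{j+1})\big)\|v_t\|^2 .
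$$

Expanding $\|w_{j+1}-y\|^2$ and summing over $j<t$ yields

$$
\|w_t-y\|^2-\|y\|^2\le2\langle y,w_t-y\rangle-s_t^2\|v_t\|^2 .
$$

This rearranges to $2\|w_t-y\|^2\le\|w_t\|^2-s_t^2\|v_t\|^2$, the first claim.

With $a_t=w_t/s_t$, it follows that $\varepsilon_t^2\le1-\|v_t\|/\|a_t\|$. Since $s_{t+1}a_{t+1}=s_ta_t+h_tv_t$,

$$
\|a_{t+1}\|\le\|a_t\|\big(1-\varepsilon_t^2h_t/s_{t+1}\big).
$$

By (2), $\sum_t\varepsilon_t^2h_t/s_{t+1}\le\log(1/\gamma)$. Finally $h_t\le s_t$ for $t\ge1$, so $\log(s_{t+1}/s_t)\le2h_t/s_{t+1}$. $\square$

## 5 Discussion and open questions

**Other initializations and schedules.** The proof of (1) uses only Lemmas 2 and 9 and the bounds (2). It applies to the direction of $w_t-w_0$ from any initialization, with any stepsizes $0<\eta_t\le1/L(w_t)$. This includes normalized gradient descent.

**Sample size.** Theorem 5 is exact when the sample size is unrestricted, and its extremal datasets have very large multiplicities. Theorem 7 gives the sharp dependence of the total rotation on $n$ at fixed margin. An exact description of the attainable sequences for a given $n$ remains open.

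**An exact law for the logistic loss.** Theorem 8 determines the number of constant-angle turns up to logarithms. We do not know whether its factor $\varepsilon^{-3}$ can be improved to $\varepsilon^{-2}$, or whether the upper bound of Theorem 7 holds asymptotically for this loss.

## A Upper bound for the logistic loss (Theorem 8(b))

We divide training into boundedly many epochs. In each epoch, the direction travels a bounded length and then stays near one vector. Let $C_0$ be a large absolute constant, and put

$$
R=\frac{C_0}{\gamma\varepsilon},\quad\theta=R^{-2},\quad\delta=\frac{\varepsilon^2}{100},\quad E_t=\eta+\log(e+\eta t),\quad\tilde w_t=w_t-\frac\eta{2\gamma}u_* .
$$

**Step 1: nested comparators.** For $\lambda\in[0,1]$, we have $\ell(\lambda m)\le2\ell(m)^\lambda$ if $m\ge0$, and $\ell(\lambda m)\le\ell(m)$ if $m<0$. Jensen's inequality then gives, for $E\ge0$,

$$
L(y)\le e^{-E}\ \Longrightarrow\ L(\lambda y)\le3e^{-\lambda E}.\tag{9}
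$$

Define

$$
K_E=\{x:L(rx)\le3e^{-r}\text{ for all }r\in[0,E]\},\qquad P(E)=\min_{x\in K_E}\|x\| .
$$

These closed sets decrease with $E$ and contain $u_*/\gamma$. Since $L(Ex)\ge e^{-E\|x\|}/2$, the nondecreasing function $P$ takes values in $[1/2,1/\gamma]$ for $E\ge4$.

**Step 2: norm and risk.** We have $\|\nabla L\|^2\le G$ and $\langle\nabla L,u_*\rangle\le-\gamma G$. As in [13], convexity then gives, for every $y$,

$$
\|\tilde w_{t+1}-y\|^2\le\|\tilde w_t-y\|^2+2\eta\big(L(y)-L(w_t)\big).\tag{10}
$$

Sum the first $t$ of these inequalities with $y=E_tu_*/\gamma$. This gives $\|\tilde w_t-y\|^2+2\eta\sum_{j<t}L(w_j)\le5E_t^2/\gamma^2$. Hence

$$
\|w_t\|,\|\tilde w_t\|\le\frac{4E_t}\gamma,\qquad\min_{j<t}L(w_j)\le\frac{3E_t^2}{\gamma^2\eta t}.\tag{11}
$$

Once $\eta L\le1$, the risk is nonincreasing. Indeed, $\ell(m+x)\le\ell(m)+\ell'(m)x+|\ell'(m)|x^2$ for $|x|\le1$. As $G\le L$, a step then reduces the risk by at least $\eta(1-\eta G)\|\nabla L\|^2\ge0$.

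Let $t_0$ be the first iteration with $E_t\ge R^4(1+\eta)$. For $t\ge t_0$, we have $\eta t\ge e^{E_t-\eta}/2$ and $t\ge3E_t^2/\gamma^2$. Thus (11) and the preceding paragraph imply

$$
L(w_t)\le6E_t^3e^{\eta-E_t}\le e^{-(1-\theta)E_t}.
$$

By (9), $w_t/((1-\theta)E_t)\in K_{E_t/2}$. Also $\|w_t-\tilde w_t\|\le\theta E_t/2$. Therefore, for $t\ge t_0$,

$$
\|w_t\|\ge E_t/4,\qquad\|\tilde w_t\|\ge(1-2\theta)E_tP(E_t/2).\tag{12}
$$

**Step 3: one epoch.** Partition $\{t\ge t_0\}$ by the value of $\lfloor\delta^{-1}\log P(E_t)\rfloor$. This gives at most $2+\delta^{-1}\log(2/\gamma)$ intervals, called epochs.

Consider an epoch starting at iteration $b$. By compactness, some $x$ belongs to $K_{E_t}$ for all $t$ in the epoch and satisfies $1/2\le\|x\|\le\min\{e^\delta P(E_b),1/\gamma\}$. Put $\Psi_t=\|\tilde w_t-E_tx\|^2/E_t$.

Suppose that $t$ and $t+1$ lie in the epoch and $E_t\ge2E_b$. Applying (10) with $y=E_{t+1}x$ gives

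$$
\begin{aligned}
\Psi_{t+1}-\Psi_t&\le(E_{t+1}-E_t)\Big(\|x\|^2-\frac{\|\tilde w_t\|^2}{E_tE_{t+1}}\Big)+\frac{6\eta e^{-E_{t+1}}}{E_{t+1}}\\
&\le(E_{t+1}-E_t)(2\delta+6\theta)\|x\|^2 .
\end{aligned}
$$

The second line uses (12) and $\eta e^{-E_{t+1}}\le E_{t+1}-E_t\le1$.

At the first iteration with $E_t\ge2E_b$, (11) gives $\Psi_t\le75E_b/\gamma^2$. So every $t$ in the epoch with $E_t\ge R^4E_b$ satisfies

$$
\|\tilde w_t/E_t-x\|^2\le(2\delta+7\theta)\|x\|^2 .
$$

For these iterations, $\|w_t/E_t-x\|\le\varepsilon\|x\|/5$, and hence $\angle(u_t,x)<\varepsilon/2$. No $\varepsilon$-turn has both endpoints in this final part of the epoch.

**Step 4: counting.** By (2), $\omega\le1/\gamma$. The rotation between clock times $s$ and $s'$ is thus at most $\gamma^{-1}\log(s'/s)$.

In the initial part of an epoch, (2), (11) and (12) give $E_b/4\le s_t\le4R^4E_b/\gamma^2$. Its rotation is therefore $O(\gamma^{-1}\log R)$.

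The same bound holds before $t_0$. There $s_t\le4R^4(1+\eta)/\gamma^2$, so it suffices to bound the rotation on $s\le\max\{1,\eta/2\}$. If $\eta\ge2$, this is the first segment, which has no rotation. Otherwise, for $s\le1$, the weights defining $v(s)$ are within a factor $e^{2s}$ of uniform. Then $\|v-a\|=O(s)$ and $\omega=O(s/\gamma)$, so this range contributes $O(1/\gamma)$.

Each of these initial parts contains $O((\gamma\varepsilon)^{-1}\log R)$ turns, and each boundary between parts is crossed by at most one turn. Multiplying by the number of epochs proves the bound. $\square$

## B Lower bound for the logistic loss (Theorem 8(c))

A rare misclassified point acts approximately as a projection onto the halfspace where it is classified correctly. We use many nearly parallel projections to rotate a vector with little loss of norm, a device familiar from the theory of products of projections [18].

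**Geometry.** Let $\mathbf e_0,\dots,\mathbf e_{k+1}$ be orthonormal. Put $\phi=\pi/(16k)$ and $N=8k^2$. Let $\xi_0,\dots,\xi_N$ traverse the quarter circles $\mathbf e_1\to\mathbf e_2\to\dots\to\mathbf e_{k+1}$ in steps of angle $\phi$. Set $\rho_j=(\cos\phi-\phi^2)^j$ and $x_0=5$, and define $x_j>x_{j-1}$ and $y_j$ by

$$
x_j(x_j-x_{j-1})=\phi^2\rho_{j-1}\rho_j,\qquad y_j=x_j\mathbf e_0+\rho_j\xi_j .
$$

Since $N\phi^2=\pi^2/32$, we have $\rho_j\in[1/2,1]$ and $x_j\in[5,6]$.

Let $\zeta_j$ be the forward unit tangent at $\xi_j$ of the arc from $\xi_{j-1}$ to $\xi_j$. Then

$$
y_j-y_{j-1}=(x_j-x_{j-1})\mathbf e_0+\rho_{j-1}(\sin\phi\,\zeta_j-\phi^2\xi_j).
$$

Write this vector as $\vartheta_jz_j$, with $\|z_j\|=1$ and $\vartheta_j>0$. For $l>j$ we have $\langle\zeta_j,\xi_l\rangle\ge0$, $x_l>x_j$ and $\rho_l<\rho_j$. Consequently,

$$
\langle z_j,y_j\rangle=0,\qquad\langle z_j,y_l\rangle>0\quad(l>j).\tag{13}
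$$

Add the points $z_{-1}=(\mathbf e_0+\mathbf e_1)/2$ and $z_0=\mathbf e_0/4$. By (13) and $x_1>x_0$, we have $\langle z_{j-1},z_j\rangle>0$ for $1\le j\le N$.

Since $x_j-x_{j-1}\ge\phi^2/24$ and $\vartheta_j\le2\phi$, the direction $\mathbf e_0$ has margin at least $\phi/48\ge1/(250k)$. The vectors $y_j$ at the two ends of each quarter circle have cosine at most $144/145$, so their angle exceeds $1/10$. It remains to make gradient descent visit these directions.

**Multiplicities.** For a large integer $\lambda$, let $T_0=\lceil e^{2\lambda}\rceil$ and $T_j=\lambda^{2j}T_0$. Take $T_N$ copies of $z_{-1}$, $\lceil e^{-3\lambda/4}T_N\rceil$ copies of $z_0$, and $T_N/T_{j-1}$ copies of $z_j$ for $j\ge1$. Their frequencies satisfy

$$
p_{-1}\asymp1,\qquad p_0\asymp e^{-3\lambda/4},\qquad p_j\asymp1/T_{j-1}.
$$

Here and below, constants may depend on $k$ and $\eta$, but not on $\lambda$. Write $w_t=\sum_ic_iz_i$ and $m_i=\langle w_t,z_i\rangle$. Each step increases $c_i$ by $\Delta c_i=\eta p_i/(1+e^{m_i})\le\eta$. We prove by induction that

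$$
w_{T_j}=\lambda y_j+O(\log\lambda)\qquad(0\le j\le N).\tag{14}
$$

**Initial phase.** Up to $T_0$, every $c_j$ with $j\ge1$ is $O(1)$. Thus

$$
m_{-1}=\frac{c_{-1}}2+\frac{c_0}8+O(1),\qquad m_0=\frac{c_{-1}}8+\frac{c_0}{16}+O(1).
$$

Both margins are bounded below, so $\Delta c_i\asymp p_ie^{-m_i}$ for these two points. It follows that

$$
e^{3c_{-1}/8}\Delta c_{-1}\asymp e^{3\lambda/4}e^{-c_0/16}\Delta c_0 .
$$

The increments are bounded, so summing gives $e^{3c_{-1}/8}-1\asymp e^{3\lambda/4}(1-e^{-c_0/16})$. Hence $c_{-1}\le2\lambda+O(1)$ throughout, and $c_{-1}=2\lambda+O(1)$ once $c_0\ge1$.

The increment of $e^{c_0/16}$ is of order $e^{-3\lambda/4-c_{-1}/8}$. This is always at least a constant times $e^{-\lambda}$, and it is of that order once $c_0\ge1$. So $c_0=16\lambda+O(1)$ at time $T_0$, and

$$
w_{T_0}=2\lambda z_{-1}+16\lambda z_0+O(1)=\lambda y_0+O(1).
$$

**Induction.** Put $\mu_{-1}=2$, $\mu_0=5/4$, and $\mu_i=0$ for $i\ge1$. Call point $i$ *quiet* when $m_i\ge\lambda\mu_i+(2N+1)\log\lambda$. Since $p_iT_N=O(e^{\lambda\mu_i}\lambda^{2N})$, its quiet steps before $T_N$ add $O(1)$ to $c_i$ in total.

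Assume (14) for $j-1$, and consider $T_{j-1}\le t\le T_j$. Every point $i\le j-2$ satisfies $\langle z_i,y\rangle>\mu_i$ on the segment $[y_{j-1},y_j]$. This follows from (13) for $i\ge1$, from $x_1>5$ for $i=0$, and from $\langle z_{-1},y\rangle\ge5/2$ for $i=-1$. For large $\lambda$, these points are therefore quiet whenever $w_t$ is within $O(\log\lambda)$ of $\lambda[y_{j-1},y_j]$.

Run the phase until it ends or one of these points first ceases to be quiet. Up to and including that time, their coefficients change by $O(1)$. So do the coefficients with $i>j$, because $p_iT_j=O(1)$.

The margin $m_{j-1}$ starts at $\lambda\mu_{j-1}+O(\log\lambda)$, and increasing $c_j$ only raises it. Point $j-1$ is thus quiet once its own coefficient has grown by a suitable multiple of $\log\lambda$. Its total growth is therefore $O(\log\lambda)$.

Let $g$ be the growth of $c_j$ since $T_{j-1}$. We have shown that

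$$
w_t=\lambda y_{j-1}+gz_j+O(\log\lambda),\qquad m_j=g-\lambda\vartheta_j+O(\log\lambda).
$$

The same quietness argument gives $g\le\lambda\vartheta_j+O(\log\lambda)$. So $w_t$ stays within $O(\log\lambda)$ of the scaled segment, and the earlier points remain quiet for the whole phase.

If $m_j\le0$ held throughout the phase, then $g$ would reach at least $\eta p_j(T_j-T_{j-1})/2\asymp\lambda^2$, a contradiction. Hence $g$ reaches $\lambda\vartheta_j-O(\log\lambda)$. Since $g$ is nondecreasing, (14) holds for $j$.

For large $\lambda$, the iterations $T_0,T_{8k},\dots,T_{8k^2}$ exhibit $k$ turns of angle at least $1/10$. $\square$
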